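\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sub}{\operatorname{sub}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tp}{\widetilde{p}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Observability from every set of positive measure]{A smooth potential on $\IS^2$ whose eigenfunctions are observable from every set of positive measure}
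\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct arbitrarily small smooth potentials $V$ on the round $2$-sphere such that every normalized eigenfunction of $-\frac12\Delta+V$ has mass at least $c\vol(\omega)^L$ on every measurable set $\omega$, where $c,L>0$ depend only on $V$. For the same potentials, the evolution equation is not observable from any open set whose closure misses a great circle. Such potentials are necessarily nongeneric. The proof uses the fact that the support of a semiclassical measure propagates along the Morse--Bott critical hypersurfaces of the Radon transform of $V$. In every dimension $d\geq2$, this also weakens the sufficient condition of Maci\`a and Rivi\`ere for observability from an open set, in the case of a nonconstant Radon transform.
\end{abstract}

\maketitle

\section{Introduction}

Let $V$ be a smooth real function on the round sphere $\IS^d$, $d\geq2$. We are interested in lower bounds for the solutions of
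\begin{equation}\label{e:eigenf}
\left(-\frac12\Delta+V\right)u=\lambda u,\qquad \|u\|_{L^2(\IS^d)}=1.
\end{equation}
We say that \emph{eigenfunctions are observable from} a measurable set $\omega$ if there is a constant $C_{\omega,V}>0$ such that all solutions $(u,\lambda)$ of~\eqref{e:eigenf} satisfy
\begin{equation}\label{e:obs}
\int_\omega|u|^2\,d\vol\geq C_{\omega,V}.
\end{equation}

\subsection{Observability on the sphere}

By a theorem of Lebeau~\cite{Le92}, the time-dependent Schr\"odinger equation is observable from any open set that meets every great circle, and~\eqref{e:obs} follows for such sets. If $\overline\omega$ misses a great circle, the time-dependent estimate fails for every smooth $V$~\cite[Prop.~2.2]{MaRi16}. When $V=0$, so does~\eqref{e:obs}, because spherical harmonics can concentrate on any great circle; see~\cite{JaZe99} for a much more precise statement.

Maci\`a and Rivi\`ere discovered that a potential can separate the two problems. They showed in~\cite{MaRi16} that semiclassical measures of eigenfunctions are invariant under a Hamiltonian flow on the space of geodesics, generated by the Radon transform $\cI(V)$. They deduced that~\eqref{e:obs} holds if $\omega$ is open and every orbit of that flow contains a geodesic meeting $\omega$~\cite[Th.~2.1]{MaRi19}. When $\cI(V)$ is constant, their theorem uses a second order average instead.

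A Hamiltonian on a compact manifold has fixed points, and this criterion requires $\omega$ to meet each of the corresponding geodesics. Whatever the potential, it therefore leaves out some open sets. Critical geodesics are also excluded from the improved local $L^p$ bounds of Rivi\`ere~\cite{Ri20}. More recent work on quantum limits on spheres includes the study of singular perturbations by Verdasco~\cite{Ve26a,Ve26b}. To our knowledge, no smooth potential on a round sphere was known for which~\eqref{e:obs} holds for every nonempty open set.

\subsection{Observability from arbitrary sets}

Results without any geometric condition on $\omega$ are known in other geometries. On negatively curved surfaces, eigenfunctions are observable from every nonempty open set, by the work of Dyatlov--Jin~\cite{DyJi18} and Dyatlov--Jin--Nonnenmacher~\cite{DJN22}. On the flat $2$-torus one can take any set of positive measure. This goes back to Zygmund~\cite{Zy74}; see Burq--Zworski~\cite{BuZw19} for the evolution problem and Burq--Zhu~\cite{BuZh25} for potentials. On a general closed manifold, Logunov and Malinnikova~\cite{LoMa18} proved a Remez inequality for Laplace eigenfunctions in which $\vol(\omega)$ appears with an exponent of order $\sqrt\lambda$. Spherical harmonics show that this order is sharp.

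We show here that, on $\IS^2$, a suitable arbitrarily small smooth potential makes this exponent independent of $\lambda$. The analogous statement is false for the Laplacian of the square torus, where unbounded multiplicities produce eigenfunctions with zeros of arbitrarily high order.

\section{Statement of the main results}

Let $G$ be the symplectic manifold of oriented great circles of $\IS^d$, and set
$$f(\gamma):=\cI(V)(\gamma)=\frac1{2\pi}\int_0^{2\pi}V(\gamma(t))\,dt,\qquad\gamma\in G.$$
We write $\varphi_a^t$ for the Hamiltonian flow of $a\in\cC^\infty(G,\IR)$. When $d=2$, we identify $G$ with $\IS^2$ by sending a great circle to the positive unit normal of its plane. The geodesics through a point $x$ then form the great circle $\Gamma_x=\{n:n\cdot x=0\}\subset G$.

\subsection{Observability from every set of positive measure}

Our main result reads as follows.

\begin{theo}\label{t:main}
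There is an even function $V_0\in\cC^\infty(\IS^2,\IR)$ with the following property. Let $V=tV_0+V_1$, where $t\in\IR\setminus\{0\}$ and $V_1\in\cC^\infty(\IS^2,\IR)$ is odd, possibly zero. Then there are $c,L>0$, depending only on $V$, such that
\begin{equation}\label{e:main}
\int_\omega|u|^2\,d\vol\geq c\,\vol(\omega)^L
\end{equation}
for every measurable set $\omega\subset\IS^2$ and every solution $u$ of~\eqref{e:eigenf}.
\end{theo}

In particular, every quantum limit of these operators, that is, every high-frequency weak limit of $|u|^2d\vol$, has full support. Taking for $\omega$ small discs, one also sees that the vanishing orders of all eigenfunctions are uniformly bounded. The evolution equation, on the other hand, remains unobservable from any disc smaller than a hemisphere.

Theorem~\ref{t:main} follows from a geometric criterion which involves two kinds of degenerate critical points of $f$. We call $\gamma\in G$ a \emph{fold} if, near $\gamma$,
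$$f=f(\gamma)+\tau y^2,$$
where $\tau\neq0$ is a constant and $y$ is a smooth real function with $y(\gamma)=0$ and $d_\gamma y\neq0$. The folds form a hypersurface $\Sigma$, which may be empty and need not be closed. Every point of $\Sigma$ is fixed by $\varphi_f^t$. However, $\Sigma$ is foliated by its characteristic curves, which are locally the orbits of $\varphi_y^t$.

Set $q(s)=e^{-1/s}$ for $s>0$ and $q(s)=0$ for $s\leq0$. When $d=2$, we call $\gamma$ a \emph{tip} if there are local coordinates $(s,y)$ centered at $\gamma$, not necessarily symplectic, and a constant $\tau\neq0$ such that
$$f=f(\gamma)+\tau\left(y^2+q(s)^2\right).$$
A tip is thus the endpoint of a curve of folds. Tips are isolated from one another, so there are at most countably many. By convention there are none when $d\geq3$.

Finally, a \emph{leaf} is either a maximal characteristic curve of $\Sigma$, or the $\varphi_f^t$-orbit of a point which is neither a fold nor a tip. The leaves partition the complement of the tips. A critical point which is neither a fold nor a tip is a one-point leaf.

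\begin{theo}\label{t:measurable}
Let $d=2$ and suppose that, for every $x\in\IS^2$:
\begin{itemize}
\item[(A)] every leaf is a curve which crosses $\Gamma_x$ transversally at one point at least;
\item[(B)] at every point of $\Gamma_x$, some derivative of positive order of $f|_{\Gamma_x}$ is nonzero.
\end{itemize}
Then there are $C,\theta>0$ such that every solution of~\eqref{e:eigenf} satisfies
\begin{equation}\label{e:sublevel}
\vol\{|u|\leq\delta\}\leq C\delta^\theta\qquad\text{for all }\delta>0,
\end{equation}
and~\eqref{e:main} holds with $L=1+2/\theta$.
\end{theo}

We make no attempt to optimize the exponents.

\subsection{Observability from open sets in any dimension}

Semiclassical measures of eigenfunctions are invariant under the geodesic flow, and we regard them as probability measures on $G$; see paragraph~\ref{ss:reduction}.

\begin{theo}\label{t:open}
Let $d\geq2$ and $V\in\cC^\infty(\IS^d,\IR)$.

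\noindent(a) A semiclassical measure of solutions of~\eqref{e:eigenf} gives no mass to the tips, and its support contains every leaf that it meets.

\noindent(b) If $\omega$ is open and every leaf contains a geodesic meeting $\omega$, then~\eqref{e:obs} holds.
\end{theo}

The hypothesis of~\cite[Th.~2.1(i)]{MaRi19} is that the set
$$K_{\omega,V}=\left\{\gamma\in G:\ \varphi_f^t(\gamma)\cap\omega=\emptyset\ \text{ for all }t\in\IR\right\}$$
is empty. Each leaf is a union of orbits of $\varphi_f^t$, so part (b) contains that result. It adds nothing when $f$ is constant.

\begin{rema}
The improvement is strict in every dimension. Take $V=\frac83x_{d+1}^4-2x_{d+1}^2+\frac14$. If $\eta$ is the maximum of $x_{d+1}$ on $\gamma$, then $f=(\eta^2-\frac12)^2$. On the unit cotangent bundle, $1-\eta^2=|x'\wedge\xi'|^2$, where the prime denotes projection to $\IR^d$. Hence $\{\eta^2=\frac12\}\subset\Sigma$, and for $0<\eta<1$ the leaf of $\gamma$ is obtained by applying to $\gamma$ the rotations of the plane spanned by $x'$ and $\xi'$. These geodesics sweep out a great circle of the equator, so one of them meets
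$$Z=\{e_{d+1}\}\cup\{x_1=x_{d+1}=0\}.$$
Geodesics with $\eta\in\{0,1\}$ meet $Z$ too. Thus~\eqref{e:obs} holds for every open neighborhood $\omega$ of $Z$. The geodesic $e_1\cos t+2^{-1/2}(e_2+e_{d+1})\sin t$ is critical and avoids $Z$, so $K_{\omega,V}\neq\emptyset$ when the neighborhood is small.
\end{rema}

\subsection{Degeneracy is necessary}

\begin{prop}\label{p:necessary}
Let $d\geq2$ and $V\in\cC^\infty(\IS^d,\IR)$. If~\eqref{e:obs} holds, then $\overline\omega$ meets a geodesic at which $f$ attains its maximum.
\end{prop}

On $\IS^2$, the map $\cI$ vanishes on odd functions and is an isomorphism of the space of smooth even functions~\cite{Gu76}. So $f$ is a Morse function for an open dense set of potentials, and for these~\eqref{e:obs} fails on some nonempty open set. The conclusion of Theorem~\ref{t:main} is therefore nongeneric. Our construction uses the surjectivity of $\cI$, and we do not know whether Theorem~\ref{t:main} has an analogue for $d\geq3$.

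\subsection{Method and related ideas}

As in~\cite{MaRi16,MaRi19}, we start from the averaging method of Weinstein~\cite{We77} and Guillemin~\cite{Gu78}. The averaged potential has zero subprincipal symbol. Near a fold, the eigenvalue equation consequently behaves like a one-dimensional Schr\"odinger equation with a \emph{bounded} potential along the characteristic curve, and solutions of such an equation cannot localize. This is the subject of Section~\ref{s:measures}. The influence of lower order terms along a degenerate well is familiar from the miniwells of Helffer--Sj\"ostrand~\cite{HeSj86} and Deleporte~\cite{De20}. Second order spreading in integrable systems was studied by Wunsch~\cite{Wu12}, under an assumption on the subprincipal symbol, and in~\cite{AFM15}.

Semiclassical measures do not give lower bounds on arbitrary measurable sets. In Section~\ref{s:pointwise} we obtain pointwise information by dividing symbols. The restriction of $f$ to the circles $\Gamma_x$ already plays a central role in~\cite{Ri20}, where it is assumed to be Morse and is used for upper bounds. The potential $V_0$ is built in Section~\ref{s:construction}.

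\section{Semiclassical measures near folds and tips}\label{s:measures}

\subsection{Operators commuting with the Laplacian}

Let $\Psi^m$ be the space of classical pseudodifferential operators of order $m$ on $\IS^d$. We identify functions with half-densities through the volume form. Each $B\in\Psi^m$ then has a principal symbol $\sigma(B)$ and a subprincipal symbol $\sub(B)$, which are the first two terms of its Weyl symbol in any chart. One has
\begin{align*}
\sub(BC)&=\sigma(B)\sub(C)+\sub(B)\sigma(C)+\tfrac1{2i}\{\sigma(B),\sigma(C)\},\\
\sub(i[B,C])&=\{\sigma(B),\sub(C)\}+\{\sub(B),\sigma(C)\};
\end{align*}
see~\cite{DuGu75} and~\cite[Ch.~18]{Ho}. Microsupports are viewed as subsets of $S^*\IS^d$, and subsets of $G$ are identified with their preimages in $S^*\IS^d$. Functions on $G$ are identified with $0$-homogeneous functions invariant under the geodesic flow. Their Poisson bracket on $G$ is the usual one, evaluated on $S^*\IS^d$.

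The operator $A=(-\Delta+(d-1)^2/4)^{1/2}\in\Psi^1$ satisfies $\sigma(A)=|\xi|$ and $\sub(A)=0$. On the space $\cH_k$ of spherical harmonics of degree $k$ it equals $h^{-1}$, where
$$h:=\left(k+\frac{d-1}2\right)^{-1}.$$
For $B\in\Psi^m$, the family $B(t)=e^{itA}Be^{-itA}$ is $2\pi$-periodic, and it is smooth with values in $\Psi^m$ by Egorov's theorem. Since $B'(t)=i[A,B(t)]$, both its principal and subprincipal symbols are transported by the geodesic flow. Its mean value $B^{\av}$ commutes with $A$.

Let $\cA$ be the algebra of elements of $\Psi^0$ which commute with $A$. Using Weyl quantization in charts, placed between the factors $\psi_j$ of a partition of unity $\sum\psi_j^2=1$, we fix a continuous linear map $\Op_0:\cC^\infty(S^*\IS^d)\to\Psi^0$. The operator $\Op_0(a)$ has principal symbol $a$, zero subprincipal symbol and microsupport in $\supp a$, and it is selfadjoint if $a$ is real. For $a\in\cC^\infty(G)$, the operator $\Op(a):=\Op_0(a)^{\av}\in\cA$ has the same properties. The formulas above give, modulo $A^{-2}\cA$,
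\begin{equation}\label{e:calculus}
\begin{gathered}
\Op(1)\equiv\mathrm{Id},\qquad \tfrac12\big(\Op(a)\Op(b)+\Op(b)\Op(a)\big)\equiv\Op(ab),\\
iA[\Op(a),\Op(b)]\equiv\Op(\{a,b\}),\qquad V^{\av}\equiv\Op(f).
\end{gathered}
\end{equation}

\subsection{Reduction to a spherical harmonic}\label{ss:reduction}

The following normal form is due to Weinstein and Guillemin~\cite{We77,Gu78}. We recall the proof because the order of $T-\Op(f)$ matters here.

\begin{lemm}\label{l:normalform}
There are a unitary operator $U\in\mathrm{Id}+\Psi^{-1}$ and a selfadjoint operator $T\in\Op(f)+A^{-2}\cA$ such that $U^*(-\frac12\Delta+V)U=-\frac12\Delta+T$ modulo a smoothing operator.
\end{lemm}

\begin{proof}
For a selfadjoint $B\in\Psi^m$, put $B^\circ=B-B^{\av}$, $C=\frac1{2\pi}\int_0^{2\pi}tB(t)dt$ and $S(B)=\frac12(A^{-1}C+CA^{-1})\in\Psi^{m-1}$. Integration by parts gives $i[A,C]=B^\circ$, whence
$$i[A^2/2,S(B)]=B^\circ+\tfrac14A^{-1}[A,[A,B^\circ]]A^{-1}\in B^\circ+\Psi^{m-2}.$$
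With $S=S(V)$, it follows that $e^{iS}(-\frac12\Delta+V)e^{-iS}\in-\frac12\Delta+V^{\av}+\Psi^{-2}$. If the remaining error is $B\in\Psi^m$ with $m\leq-2$, adding $S(B)$ to $S$ replaces it by $B^{\av}$ modulo $\Psi^{m-1}$. We iterate, take selfadjoint asymptotic sums, average the one defining $T$, and set $U=e^{-iS}$.
\end{proof}

Consider a sequence of solutions of~\eqref{e:eigenf} with $\lambda\to+\infty$; we omit the index. Write $\lambda=\frac12k(k+d-1)+E$ with $|E|\leq\|V\|_\infty$. A smoothing operator maps $u$ to a function which is $\cO(h^\infty)$ in every Sobolev norm. For large $k$ and $j\neq k$, the restriction of $-\frac12\Delta+T-\lambda$ to $\cH_j$ has an inverse of norm at most $1$. The normalized projection $w$ of $U^*u$ on $\cH_k$ therefore satisfies
\begin{equation}\label{e:reduced}
w\in\cH_k,\qquad\|w\|=1,\qquad u=Uw+\cO(h^\infty),\qquad Tw=Ew+\cO(h^\infty),
\end{equation}
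with remainders in every Sobolev norm. Here and below, $\|\cdot\|$ is the $L^2$ norm.

After extraction of a subsequence, $E\to E_0$ and there is a probability measure $\mu$ on $G$ such that
\begin{equation}\label{e:measure}
\lim\la Qu,u\ra=\lim\la Qw,w\ra=\int_G\cI(\sigma(Q))\,d\mu,\qquad Q\in\Psi^0,
\end{equation}
where $\cI$ still denotes the mean along geodesics. Such a $\mu$ is what we call a \emph{semiclassical measure}. As long as such a sequence is fixed, constants may depend on it but not on its index, and estimates are understood for small $h$.

Put $\mu_h(a)=\la\Op(a)w,w\ra$. By~\eqref{e:calculus} and~\eqref{e:reduced}, every real $a\in\cC^\infty(G)$ satisfies
\begin{equation}\label{e:identities}
\begin{gathered}
\mu_h(a^2)=\|\Op(a)w\|^2+\cO(h^2),\qquad\mu_h(af)=E\mu_h(a)+\cO(h^2),\\
\mu_h(\{f,a\})=\cO(h^2).
\end{gathered}
\end{equation}
For the last identity, note that $\la[T,\Op(a)]w,w\ra=\cO(h^\infty)$ and that $A[T-\Op(f),\Op(a)]$ belongs to $A^{-2}\cA$. Letting $h\to0$, we recover that $\mu$ is supported in $\{f=E_0\}$ and is invariant under $\varphi_f^t$, as in~\cite{MaRi16}.

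\subsection{A second order equation}

The next lemma describes $w$ near a fold. It also covers regular points, so that both cases can be treated together in Section~\ref{s:pointwise}.

\begin{lemm}\label{l:second}
Let $\gamma_0\in\supp\mu$ be a fold or a regular point of $f$. There are an open neighborhood $\Omega$ of $\gamma_0$, a selfadjoint $Y\in\cA$, an operator $R\in\cA$, and numbers $\kappa$ and $r_h$ with $h\leq\kappa\to0$ and $r_h=\cO(1)$, such that $\|Yw\|\leq C\kappa$ and
\begin{equation}\label{e:second}
Q(Y^2-\kappa^2)w=h^2QR_hw+\cO(h^\infty),\qquad R_h:=R+r_h,
\end{equation}
for every $Q\in\Psi^0$ microsupported in $\Omega$. The symbol $y=\sigma(Y)$ satisfies $y(\gamma_0)=0$ and $d_{\gamma_0}y\neq0$, and $\varphi_y^t(\gamma_0)$ parametrizes a piece of the leaf of $\gamma_0$ for small $t$.
\end{lemm}

\begin{proof}
At a regular point, take $Y=T-E_0$, $\kappa^2=h^2+(E-E_0)^2$ and $R_h=-1$.

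At a fold, write $F:=(f-E_0)/\tau=y_0^2$ on a neighborhood $\Omega_0$ of $\gamma_0$, and put $e=(E-E_0)/\tau$. Choose a real $\zeta\in\cC_c^\infty(\Omega_0)$ equal to $1$ on a smaller neighborhood $\Omega$, and set $Y=\Op(\zeta y_0)$. By~\eqref{e:identities},
$$\|Yw\|^2=\mu_h(\zeta^2F)+\cO(h^2)=e\,\mu_h(\zeta^2)+\cO(h^2).$$
Since $\mu_h(\zeta^2)$ has a positive limit, $e\geq-Ch^2$. With $\kappa^2=h^2+\max(e,0)$, we obtain $\|Yw\|\leq C\kappa$ and $r_h:=(e-\kappa^2)/h^2=\cO(1)$. By~\eqref{e:calculus}, there is $R\in\cA$ such that
$$Y^2=\tau^{-1}(T-E_0)+\Op\big((\zeta^2-1)F\big)+A^{-2}R.$$
The middle term is microsupported outside $\Omega$, and~\eqref{e:second} follows.
\end{proof}

The remainder in~\eqref{e:second} is small in every Sobolev norm. It is uniform when $Q$ runs through a smooth family with compact parameter set, microsupported in a fixed compact subset of $\Omega$. We set
$$\tw:=\kappa^{-1}Yw\in\cH_k.$$
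This sequence is bounded in $L^2$, and~\eqref{e:second} becomes the system
\begin{equation}\label{e:system}
Yw=\kappa\tw,\qquad QY\tw=\kappa Qw+\frac{h^2}\kappa QR_hw+\cO(h^\infty).
\end{equation}
Its leading part is symmetric, and the coefficient $h^2/\kappa$ is at most $h$.

\subsection{Propagation along folds}\label{ss:folds}

Let $\gamma_0\in\supp\mu$ be a fold. After a further extraction, $\tw$ has a limit measure $\widetilde\mu$ on $G$, defined as for $w$ in~\eqref{e:measure}. Put $\nu=\mu+\widetilde\mu$.

We first check that $\nu$ and $\mu$ have the same support in $\Omega$. Let $B=\Op(b)$ with $b\in\cC_c^\infty(\Omega\setminus\supp\mu)$. By~\eqref{e:system},
$$\la B\tw,\tw\ra=\kappa^{-1}\la YB\tw,w\ra=\la B(1+h^2\kappa^{-2}R_h)w,w\ra+\frac h\kappa\la A[Y,B]\tw,w\ra+\cO(h^\infty).$$
The operators $B$ and $A[Y,B]$ have order $0$ and their principal symbols vanish on $\supp\mu$. Their adjoints applied to $w$ therefore tend to $0$ in $L^2$, and $\int b\,d\widetilde\mu=0$.

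Now let $B=\Op(b)$ with any real $b\in\cC_c^\infty(\Omega)$. We add the identities $\la[Y,B^2]v,v\ra=2i\Im\la Bv,BYv\ra$ for $v=w$ and $v=\tw$, and use~\eqref{e:system}. The quantity $\kappa\la Bw,B\tw\ra+\kappa\la B\tw,Bw\ra$ is real and drops out. As $[B,R_h]=\cO(h)$ on $\cH_k$, we are left with
$$\frac1h\left|\la[Y,B^2]w,w\ra+\la[Y,B^2]\tw,\tw\ra\right|\leq2\|R_h\|\,\|B\tw\|\,\|Bw\|+\cO(h).$$
In the limit,
$$\left|\int\{y,b^2\}\,d\nu\right|\leq C\int b^2\,d\nu,$$
with $C$ independent of $b$. By Gronwall's lemma, $\int b^2\circ\varphi_y^t\,d\nu\leq e^{C|t|}\int b^2d\nu$ as long as the transported supports remain in $\Omega$. Hence $\varphi_y^t(\gamma_0)\in\supp\mu$ for small $t$.

The intersection of $\supp\mu$ with a characteristic curve of $\Sigma$ is thus open and closed in that curve. Together with the invariance under $\varphi_f^t$, this shows that $\supp\mu$ contains every leaf that it meets.

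\subsection{No mass at the tips}

Let $d=2$ and let $\gamma_0$ be a tip. We may assume that $f(\gamma_0)=E_0$. Put $F=(f-E_0)/\tau$ and $e=(E-E_0)/\tau$. In a coordinate square $\Omega$ around $\gamma_0$ we have $F=y^2+q(s)^2$, so $\mu|_\Omega$ is carried by $J=\{y=0,\ s\leq0\}$. After changing the sign of $y$ if necessary,
$$\{a,b\}=\rho\,(\partial_ya\,\partial_sb-\partial_sa\,\partial_yb)$$
for a smooth function $\rho>0$. Fix a real $\zeta\in\cC_c^\infty(\Omega)$ equal to $1$ near $\gamma_0$. For $r>0$, set
$$a_r(s)=r\left(\arctan(s/r)-1\right).$$
As $r\to0$, $a_r$ tends to $0$ uniformly, and $\partial_s(\zeta a_r)$ converges boundedly on $J$ to the indicator function of $\{\gamma_0\}$. After extraction, we are in one of the following two cases.

\smallskip
\noindent\emph{First case: $e\leq Ch^2$.} By~\eqref{e:identities},
$$\|\Op(\zeta y)w\|^2+\|\Op(\zeta q)w\|^2=e\|\Op(\zeta)w\|^2+\cO(h^2),$$
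so that $\|\Op(\zeta y)w\|=\cO(h)$. Since $\{\zeta y,\zeta a_r\}=\rho\zeta\partial_s(\zeta a_r)$ on $J$,
$$\left|\int\rho\zeta\,\partial_s(\zeta a_r)\,d\mu\right|=\lim_{h\to0}\frac1h\left|\la[\Op(\zeta y),\Op(\zeta a_r)]w,w\ra\right|\leq C\sup|\zeta a_r|,$$
with $C$ independent of $r$. Letting $r\to0$ gives $\mu(\{\gamma_0\})=0$.

\smallskip
\noindent\emph{Second case: $e/h^2\to+\infty$.} Fix $r$. Near $\gamma_0$, the relation $q'=q/s^2$ gives
$$\{F,\zeta a_ry\}=2\rho a_r'F+2\rho\,(-a_r-s^2a_r')\,(q/s)^2.$$
Since $a_r(0)<0$, the last term coincides near $\gamma_0$ with $b^2$, for some real $b\in\cC_c^\infty(\Omega)$ which vanishes for $s\leq0$. For $s<0$ we have $\{F,\zeta a_ry\}=2\rho\,\partial_s(\zeta a_r)F$, and on $\Omega\setminus J$ we may divide by $F$. Consequently
$$\{F,\zeta a_ry\}=gF+b^2,\qquad\text{with }g\in\cC_c^\infty(\Omega)\text{ and }g|_J=2\rho\,\partial_s(\zeta a_r).$$
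Now~\eqref{e:identities} yields $e\,\mu_h(g)+\|\Op(b)w\|^2=\cO(h^2)$. Dividing by $e$, we get $\int g\,d\mu\leq0$. Letting $r\to0$ again gives $\mu(\{\gamma_0\})=0$.

This completes the proof of Theorem~\ref{t:open}(a). As the set of tips is countable, we have shown in particular that
\begin{equation}\label{e:leaf}
\text{the support of every semiclassical measure contains a whole leaf.}
\end{equation}

\subsection{Observability from open sets}

\begin{proof}[Proof of Theorem~\ref{t:open}(b)]
Suppose that $\|u\|_{L^2(\omega)}\to0$ along a sequence of solutions of~\eqref{e:eigenf}. Eigenspaces are finite dimensional and no eigenfunction vanishes on $\omega$~\cite{Ar57}, so $\lambda\to+\infty$. Extract a semiclassical measure $\mu$. By~\eqref{e:leaf}, some $\gamma\in\supp\mu$ meets $\omega$. Take $\psi\in\cC_c^\infty(\omega,[0,1])$ which is positive somewhere on $\gamma$. Then $\int\psi|u|^2d\vol\to\int\cI(\psi)d\mu>0$, a contradiction.
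\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:necessary}]
Let $E_k$ be the largest eigenvalue of $T$ on $\cH_k$. Testing $T$ on highest weight harmonics concentrated along a maximizing geodesic gives $\liminf E_k\geq\max f$. By Lemma~\ref{l:normalform} and the spectral theorem, $-\frac12\Delta+V$ has an eigenvalue $\frac12k(k+d-1)+E_k+o(1)$. A semiclassical measure of the corresponding eigenfunctions is supported in $\{f=E_0\}$ with $E_0\geq\max f$, hence in the set of maximizing geodesics. If none of these meets $\overline\omega$, then $\|u\|_{L^2(\omega)}\to0$ along the subsequence, by~\eqref{e:measure}.
\end{proof}

\section{Small values of eigenfunctions on $\IS^2$}\label{s:pointwise}

In this section $d=2$, and we prove Theorem~\ref{t:measurable}. Up to paragraph~\ref{ss:jets} included, we work with a fixed sequence as in paragraph~\ref{ss:reduction}.

\subsection{From division of symbols to division of operators}

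We use the following lemma twice.

\begin{lemm}\label{l:division}
Let $D_0\subset\IS^2$ be open, $K\subset S^*\IS^2$ closed, and $I$ a compact interval. Let $(P_z)_{z\in I}$ be a smooth family in $\Psi^0$, and let $X_1,\dots,X_l\in\Psi^0$ be microsupported in $K$. Assume that every smooth function $a(x,\xi,z)$ supported in $K\times I$ can be written, over $D_0$, as
\begin{equation}\label{e:symboldivision}
a=\sum_jc_j(x,z)\sigma(X_j)+a_0\,\sigma(P_z),
\end{equation}
where $c_j$ and $a_0$ are smooth and $a_0$ vanishes outside $K\times I$.

Let $(Q_z)_{z\in I}$ be a smooth family in $\Psi^0$ microsupported in $K$, let $D\Subset D_0$, and let $M\geq0$ be an integer. Then, for $v\in\cH_k$ and uniformly on $D\times I$,
$$Q_zv=\sum_{i=0}^{M+1}h^i\Big(\sum_jc_{ij}(x,z)X_jv+Q_{i,z}P_zv\Big)+\cO(h^M\|v\|).$$
Here the $c_{ij}$ are smooth and bounded, the $Q_{i,z}$ are smooth families in $\Psi^0$ microsupported in $K$, and none of them depends on $k$. The $c_{0j}$ are the coefficients of $\sigma(Q_z)$ in~\eqref{e:symboldivision}.
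\end{lemm}

\begin{proof}
Take $\psi\in\cC_c^\infty(D_0)$ equal to $1$ on $D$, and apply~\eqref{e:symboldivision} to $\sigma(Q_z)$. The operator
$$\psi Q_z-\sum_j\psi c_jX_j-\Op_0(\psi a_0)P_z$$
has zero principal symbol. It thus equals $Q_z'A^{-1}$, where $Q_z'$ satisfies the same assumptions as $Q_z$. Since $A^{-1}v=hv$, after $M+2$ such steps the remainder is $h^{M+2}Q_z''v$ with $Q_z''$ a smooth family in $\Psi^0$. Finally, $\|Q_z''v\|_\infty\leq C\|v\|_{H^2}\leq Ch^{-2}\|v\|$.
\end{proof}

\subsection{A lower bound at a transversal crossing}

\begin{prop}\label{p:crossing}
Let $\gamma_0\in\supp\mu$ be a fold or a regular point of $f$, and let $x_0\in\gamma_0$. Assume that the leaf of $\gamma_0$ is transversal to $\Gamma_{x_0}$ at $\gamma_0$. Then there are a coordinate square $D$ centered at $x_0$ and an operator $X\in\Psi^0$ such that $p=Xw$ and $\tp=X\tw$ satisfy
\begin{gather}
|p|^2+|\tp|^2\geq c>0\quad\text{on }D,\label{e:harnack}\\
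\vol\{x\in D:|p(x)|\leq\delta\}\leq C\delta\quad\text{for all }\delta>0.\label{e:psmall}
\end{gather}
\end{prop}

\begin{proof}
\emph{Step 1: division by $Y^2-\kappa^2$.} We use the notation of Lemma~\ref{l:second}. Let $(x_0,\xi_0)\in S^*\IS^2$ be the covector defined by $\gamma_0$. Transversality means that $y$ has a nonzero derivative along the fiber at this point. So $(x,y)$ identifies a neighborhood of $(x_0,\xi_0)$, contained in $\Omega$, with $D_2\times(-3\eps,3\eps)$, where $D_2$ is a coordinate disc. Permuting or reflecting the coordinates $x_1,x_2$ and shrinking the neighborhood, we may assume that $\partial_y\xi_1\geq c>0$ on it.

Choose neighborhoods $D\Subset D_0\Subset D_1\Subset D_2$ of $x_0$, with $D$ a square, and put $K=\overline{D_1}\times[-2\eps,2\eps]$. Let $\chi\in\cC_c^\infty((-2\eps,2\eps))$ be real and equal to $1$ on $[-\eps,\eps]$. Let $X\in\Psi^0$ be microsupported in $K$, with principal symbol $\chi(y)$ on $D_0\times(-3\eps,3\eps)$.

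We apply Lemma~\ref{l:division} with $X_1=X$, $X_2=XY$ and $P_\kappa=Y^2-\kappa^2$, where $\kappa\in[0,\eps/2]$ is the parameter. For $a$ supported in $K$, and possibly depending on $\kappa$, set
\begin{equation}\label{e:coefficients}
c_1=\frac12\big(a|_{y=\kappa}+a|_{y=-\kappa}\big),\qquad c_2=\frac12\int_{-1}^1\partial_ya|_{y=t\kappa}\,dt.
\end{equation}
The quotient $a_0=(a-\chi(y)(c_1+c_2y))/(y^2-\kappa^2)$ is smooth. Indeed, for $|y|<\eps$ it is the second divided difference of $a$ at $-\kappa,\kappa,y$, and for $|y|>\eps/2$ its denominator does not vanish. It is zero outside $K$, so~\eqref{e:symboldivision} holds.

We claim that, for every smooth family $Q_\kappa\in\Psi^0$ microsupported in $K$ and every $M$,
\begin{equation}\label{e:control}
|Q_\kappa w|\leq C\big(|p|+\kappa|\tp|+h^M\big)\quad\text{on }D.
\end{equation}
For $M=-2$ this follows from the Sobolev inequality. Suppose that it holds for some $M$ and all families, and expand $Q_\kappa w$ by Lemma~\ref{l:division} with remainder $\cO(h^{M+2})$. We have $X_1w=p$ and $X_2w=\kappa\tp$, while~\eqref{e:second} gives
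$$Q_{i,\kappa}P_\kappa w=h^2Q_{i,\kappa}Rw+h^2r_hQ_{i,\kappa}w+\cO(h^\infty).$$
The induction hypothesis applies to both terms, and yields~\eqref{e:control} with $M+2$.

\smallskip
\emph{Step 2: a differential system for $(p,\tp)$.} Apply Lemma~\ref{l:division} to $Q=-i\partial_{x_j}XA^{-1}$, with the derivative cut off outside the chart. Let $\alpha_j,\beta_j$ be the coefficients~\eqref{e:coefficients} of its symbol $\xi_j\chi(y)$. They are real and bounded, and $\beta_1\geq c$.

We take first $v=w$ and then $v=\tw$. In the second case, \eqref{e:second} gives
$$X_2\tw=\kappa p+\frac{h^2}\kappa XR_hw+\cO(h^\infty),\qquad Q_{i,\kappa}P_\kappa\tw=\frac{h^2}\kappa Q_{i,\kappa}YR_hw+\cO(h^\infty).$$
All terms containing $R_h$ are estimated by~\eqref{e:control}. Since $h\leq\kappa$, we obtain on $D$
\begin{equation}\label{e:ode}
\begin{aligned}
\partial_{x_j}p&=\frac ih\big(\alpha_jp+\kappa\beta_j\tp\big)+\cO\big(|p|+\kappa|\tp|+h\big),\\
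\partial_{x_j}\tp&=\frac ih\big(\alpha_j\tp+\kappa\beta_jp\big)+\cO\big(|p|+|\tp|+h\big).
\end{aligned}
\end{equation}
The terms with a factor $i/h$ cancel in the derivative of $n=|p|^2+|\tp|^2+h^2$. Hence $|\nabla n|\leq Cn$, and $\sup_Dn\leq C\inf_Dn$. If $\psi\in\cC_c^\infty(D,[0,1])$ and $\psi(x_0)=1$, then
$$\int\psi|p|^2\,d\vol\longrightarrow\int_G\cI\big(\psi|\sigma(X)|^2\big)\,d\mu>0,$$
because $\gamma_0\in\supp\mu$. This proves~\eqref{e:harnack}.

\smallskip
\emph{Step 3: small values of $p$.} Let $\delta_0\in(0,1)$. On the open set $W=\{x\in D:|p|<\delta_0|\tp|\}$, the function $|\tp|$ is bounded below by~\eqref{e:harnack}. By~\eqref{e:ode}, the ratio $z=p/\tp$ satisfies there
$$\partial_{x_1}z=i\Lambda\beta_1(1-z^2)+\cO(|z|+\kappa),\qquad\Lambda:=\kappa/h\geq1.$$
As $\kappa\to0$, we can fix $\delta_0$ so small that $\Im\partial_{x_1}z\geq c\Lambda$ and $|\partial_{x_1}z|\leq C\Lambda$ on $W$.

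Fix a horizontal segment of $D$ and $\delta\leq\delta_0/2$. In each component of the intersection of $W$ with this segment, the set $\{|z|\leq\delta\}$ has length $\cO(\delta/\Lambda)$, by monotonicity of $\Im z$. A component in which this set is nonempty either is the whole segment, or has an endpoint where $|z|=\delta_0$. In the latter case its length is at least $\delta_0/(2C\Lambda)$. There are thus $\cO(\Lambda)$ such components, and $\{|z|\leq\delta\}$ has total length $\cO(\delta)$ in the segment. For small $\delta$, the inequality $|p|\leq\delta$ implies $|z|\leq C\delta$ by~\eqref{e:harnack}. Integration in $x_2$ gives~\eqref{e:psmall}.
\end{proof}

\subsection{Control by finitely many derivatives}\label{ss:jets}

The function $p$ is only one microlocal piece of $u$, and it could be cancelled by the others. Assumption (B) limits such cancellations.

By (B), the function $f|_{\Gamma_x}-E$ has finitely many zeros counted with multiplicity. By Rolle's theorem, their number is upper semicontinuous in $(x,E)$. It is therefore bounded on $\IS^2\times[-\|V\|_\infty,\|V\|_\infty]$ by an integer $N\geq1$, which depends only on $V$. For a smooth function $v$ in a chart, put
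$$m_v(x)=\sum_{|\alpha|\leq N}|(h\partial)^\alpha v(x)|.$$

\begin{prop}\label{p:jets}
Assume (B). In the setting of Proposition~\ref{p:crossing}, one has on $D$
$$m_u>0,\qquad|p|\leq Cm_u,\qquad\sum_{|\alpha|=N+1}|(h\partial)^\alpha u|\leq Cm_u.$$
\end{prop}

\begin{proof}
We apply Lemma~\ref{l:division} with $K=S^*\IS^2$, $P_E=T-E$ and the operators $X_\alpha=(-i\partial)^\alpha A^{-|\alpha|}$, $|\alpha|\leq N$, where the derivatives are cut off outside the chart. We have to show that every smooth function $a$ of $(x,\xi)\in S^*D_0$ and $E$ can be written as
\begin{equation}\label{e:malgrange}
a=\sum_{|\alpha|\leq N}c_\alpha(x,E)\xi^\alpha+a_0\,(f-E).
\end{equation}
By a partition of unity, it is enough to do so for $(x,E)$ near a given $(x_*,E_*)$.

Let $\vartheta$ be an angle on the fibers. Let $\vartheta_i$ be the zeros of $f-E_*$ on $S^*_{x_*}\IS^2\simeq\Gamma_{x_*}$, and $n_i$ their multiplicities. By the Malgrange division theorem~\cite[Th.~7.5.6]{Ho}, near $(x_*,\vartheta_i,E_*)$ the function $a$ is the sum of a smooth multiple of $f-E$ and of a remainder
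$$\sum_{j<n_i}r_{ij}(x,E)(\vartheta-\vartheta_i)^j$$
with smooth coefficients. At $(x_*,E_*)$, the $r_{ij}$ are the Taylor coefficients of $a$ at $\vartheta_i$. Choose in the same way remainder coefficients $r_{ij}^\alpha$ for the monomials $\xi^\alpha$.

At $(x_*,E_*)$, the vectors $(r_{ij}^\alpha)_{i,j}$, $|\alpha|\leq N$, span $\IC^{\sum n_i}$. To see this, take a linear form in $\xi$ which has distinct values and nonzero $\vartheta$-derivatives at the $\vartheta_i$, and use Hermite interpolation by polynomials of degree less than $\sum n_i\leq N$ in this form. Hence, near $(x_*,E_*)$, the linear system $r_{ij}=\sum_\alpha c_\alpha r_{ij}^\alpha$ has a smooth solution $(c_\alpha)$. The function $a-\sum c_\alpha\xi^\alpha$ is then a smooth multiple of $f-E$ near each $\vartheta_i$, and $f-E$ does not vanish on the rest of the fiber. A partition of unity in $\vartheta$ gives~\eqref{e:malgrange}.

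Since $(T-E)w=\cO(h^\infty)$, Lemma~\ref{l:division} shows that $|Qw|\leq C_Q(m_w+h^2)$ on $D$ for every $Q\in\Psi^0$. By~\eqref{e:harnack} and $\kappa\geq h$,
$$c\leq|Xw|+h^{-1}|XYw|\leq Ch^{-1}(m_w+h^2).$$
Thus $m_w\geq c'h$, the error $h^2$ can be absorbed, and
\begin{equation}\label{e:allQ}
|Qw|\leq C_Q\,m_w\quad\text{on }D,\qquad Q\in\Psi^0.
\end{equation}
In particular $|p|\leq Cm_w$, and $|(h\partial)^\alpha w|\leq C_\alpha m_w$ for every $\alpha$. Finally,
$$(h\partial)^\alpha(u-w)=h\,\partial^\alpha(U-\mathrm{Id})A^{1-|\alpha|}w+\cO(h^\infty),$$
and the operator on the right has order $0$. This difference is therefore $\cO(hm_w)$, by~\eqref{e:allQ} and the lower bound on $m_w$. So $m_u\geq m_w/2$, and the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t:measurable}}

We use the classical sublevel set estimate, see~\cite{CCW99}: if a real function $g$ satisfies $|g^{(j)}|\geq1$ on an interval, with $j\geq1$, then $\{|g|\leq\delta\}$ has length at most $C_j\delta^{1/j}$.

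\begin{lemm}\label{l:sublevel}
Let $D'\Subset D\subset\IR^2$ be open sets, $0<h\leq1$ and $v\in\cC^\infty(D)$. Suppose that $m_v>0$ and $\sum_{|\alpha|=N+1}|(h\partial)^\alpha v|\leq C_0m_v$ on $D$. Then, for $0<\delta\leq1$, the set $\{x\in D':|v|\leq\delta m_v\}$ has area at most $C\delta^{1/N}$, where $C$ depends only on $N,C_0,D,D'$.
\end{lemm}

\begin{proof}
The locally Lipschitz function $m_v$ satisfies $|\nabla m_v|\leq Cm_v/h$. Hence, for $x\in D'$, one has $m_v(x+hz)\leq Cm_v(x)$ for $z$ in a disc of fixed radius. On this disc, $g(z)=v(x+hz)/m_v(x)$ is bounded in $\cC^{N+1}$, and $\sum_{|\alpha|\leq N}|\partial^\alpha g(0)|=1$. It follows that some directional derivative of order $j\leq N$ of the real or imaginary part of $g$ is bounded below, in absolute value, on a disc $\{|z|\leq r\}$, with uniform constants.

If $j=0$, the set $\{|g|\leq C\delta\}$ misses this disc for small $\delta$. If $j\geq1$, it meets it in a set of area $\cO(\delta^{1/N})$, by the estimate above and Fubini's theorem. We conclude by covering $D'$ with $\cO(h^{-2})$ discs of radius $rh$ centered in $D'$.
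\end{proof}

Put $\theta_0=1/(N+1)$, and consider a sequence of eigenfunctions with a semiclassical measure $\mu$. By~\eqref{e:leaf} and (A), Propositions~\ref{p:crossing} and~\ref{p:jets} apply at every $x_0\in\IS^2$. On a smaller square $D'$ around $x_0$, and for $0<\delta\leq1$,
$$\{|u|\leq\delta\}\subset\{m_u\leq\delta^{\theta_0}\}\cup\{|u|\leq\delta^{1-\theta_0}m_u\}.$$
The first set is contained in $\{|p|\leq C\delta^{\theta_0}\}$, so it has measure $\cO(\delta^{\theta_0})$ by~\eqref{e:psmall}. The second has measure $\cO(\delta^{(1-\theta_0)/N})=\cO(\delta^{\theta_0})$ by Lemma~\ref{l:sublevel}. Finitely many squares $D'$ cover $\IS^2$. Therefore the quantity
$$\sup_{\delta>0}\ \delta^{-\theta_0}\vol\{|u|\leq\delta\}$$
is bounded along the sequence, from some index on.

Every sequence of eigenfunctions with $\lambda\to+\infty$ has a subsequence of this kind, and $\theta_0$ does not depend on the sequence. Arguing by contradiction, we find $\lambda_0$ and $C$ such that~\eqref{e:sublevel} holds with exponent $\theta_0$ whenever $\lambda\geq\lambda_0$.

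The solutions of~\eqref{e:eigenf} with $\lambda<\lambda_0$ form a compact subset of $\cC^\infty(\IS^2)$. None of them vanishes to infinite order at a point~\cite{Ar57}. By compactness, there is $N'\geq1$ such that their jets of order $N'$ are uniformly bounded away from zero. Lemma~\ref{l:sublevel}, with $h=1$ and $N'$ in place of $N$, gives~\eqref{e:sublevel} for them with exponent $1/N'$. This proves~\eqref{e:sublevel} with $\theta=\min(\theta_0,1/N')$.

Finally, if $\vol(\omega)>0$, choose $\delta$ such that $C\delta^\theta=\vol(\omega)/2$. Then $\int_\omega|u|^2d\vol\geq\delta^2\vol(\omega)/2$, which is~\eqref{e:main}.\qed

\section{Construction of the potential}\label{s:construction}

Every smooth even real function on $G\simeq\IS^2$ is the Radon transform of a smooth even real function~\cite{Gu76}. Moreover, $\cI(tV_0+V_1)=t\cI(V_0)$ when $V_1$ is odd, and (A) and (B) are unchanged when $f$ is multiplied by $t\neq0$. To prove Theorem~\ref{t:main}, it is thus enough to find one even function $f$ satisfying (A) and (B).

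When $d=2$, the leaves which are not points are the components of $\Sigma$ and the components of the regular parts of the level sets of $f$. They do not depend on the symplectic form. Folds, tips and leaves therefore make sense for functions on $\IR P^2$, and they are preserved by diffeomorphisms. Each leaf in $G$ covers a leaf in $\IR P^2$, and the circles $\Gamma_x$ are the preimages of the projective lines. So we can work on $\IR P^2$, with lines in place of the $\Gamma_x$.

\subsection{A function without isolated critical points}

Write $\IR P^2=\IR^2\cup\ell_\infty$, with affine coordinates $(s,y)$ and $r^2=s^2+y^2$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ for $r\leq2$ and to $1$ for $r\geq3$. Set
$$F_1=y^2+q(|s|-1)^2,\qquad F=(1-\zeta(r))F_1+\zeta(r)r^2.$$
The zero set of $F$ is the segment $J_0=[-1,1]\times\{0\}$. Since $F_1\leq r^2$, we have, outside $J_0$,
$$r\partial_rF=(1-\zeta)\,r\partial_rF_1+2\zeta r^2+r\zeta'\,(r^2-F_1)>0.$$
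Each positive level set of $F$ is thus a single smooth closed curve, which meets every ray from the origin once and transversally.

Choose a smooth function $g:[0,\infty)\to[0,1)$ with $g'>0$, such that $g(t)=t$ for small $t$ and $g(t)=t/(1+t)$ for large $t$. For large $r$, the function $f_0=g\circ F$ equals $1-n_3^2$, where $n$ is a unit vector representing $[s:y:1]$. It therefore extends smoothly to $\IR P^2$, and its critical set is $J_0\cup\ell_\infty$. The two endpoints of $J_0$ are tips, and all the other critical points are folds. The leaves are the interior of $J_0$, the closed curves above, and $\ell_\infty$. They form a smooth foliation of the complement of the tips.

The closure of the half-line $\{s=0,\ y\geq0\}$ is a compact embedded arc, which is transversal to this foliation and meets every leaf. A flow box around it gives an embedding
$$\iota_0:[-1,1]\times[0,1]\longrightarrow\IR P^2$$
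such that every leaf contains one of the arcs $\iota_0([-1,1]\times\{b\})$.

\subsection{Making every leaf cross every line}

Call a finite family of compact embedded arcs \emph{blocking} if every projective line crosses one of them transversally at an interior point. Transversal crossings are stable and the space of lines is compact, so this property is open in the $\cC^1$ topology.

There is a blocking family with a single arc. To construct it, start from a short segment $\sigma_0$ crossing $\ell_\infty$ transversally. The lines which do not cross its interior transversally form a compact set of affine lines. Each of them crosses transversally a short arc, disjoint from $\sigma_0$, of a circle centered at the origin. Finitely many of these arcs form a blocking family together with $\sigma_0$. After a small change of their radii, they lie on distinct circles and are disjoint. The complement of finitely many disjoint compact arcs in $\IR P^2$ is connected, so we can join all our arcs end to end into one smooth embedded arc $\sigma$.

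A thin tubular neighborhood of $\sigma$ provides an embedding $\iota_1:[-1,1]\times[0,1]\to\IR P^2$ such that each arc $\iota_1(\cdot,b)$ is blocking. Both $\iota_0$ and $\iota_1$ extend to embeddings of a slightly larger smooth closed disc. By the disc theorem~\cite[Ch.~8, Th.~3.1]{Hi76}, two embeddings of a closed disc in a connected nonorientable closed surface differ by a diffeomorphism of the surface. So there is a diffeomorphism $\Phi$ with $\Phi\circ\iota_0=\iota_1$.

It follows that the set $\mathcal U$ of diffeomorphisms $\Phi$ of $\IR P^2$ for which each arc $\Phi\circ\iota_0(\cdot,b)$, $b\in[0,1]$, is blocking is nonempty and open. For $\Phi\in\mathcal U$, the function $f=f_0\circ\Phi^{-1}$ satisfies (A).

\subsection{Finite order of contact}

For $z\in\IR P^2$, let $C_z$ be the germ at $z$ of the leaf of $f_0$ through $z$. If $z$ is a tip, let $C_z$ be the germ of the axis $\{y=0\}$. In all cases, a defining function $y_z$ of $C_z$ satisfies
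\begin{equation}\label{e:growth}
|f_0-f_0(z)|\geq c_z\,y_z^2\quad\text{near }z,\qquad c_z>0.
\end{equation}

Consider the geodesic curvature of $\Phi(C_z)$ for the round metric, and its first two derivatives in arclength, at the point $\Phi(z)$. These three quantities depend only on the $4$-jet of $\Phi$ at $z$. The derivative of order $j\in\{0,1,2\}$ involves derivatives of $\Phi|_{C_z}$ of order at most $j+2$, and it is a nonconstant affine function of the normal component of the highest one. Their simultaneous vanishing therefore defines a submanifold of codimension $3$ in the space of invertible $4$-jets whose source is not a tip. The corresponding jets whose source is one of the two tips form a submanifold of codimension $5$.

Since $\dim\IR P^2=2$, Thom's jet transversality theorem~\cite[Ch.~3, \S2]{Hi76} provides $\Phi\in\mathcal U$ whose $4$-jet avoids both submanifolds. Lines are geodesics, so $\Phi(C_z)$ has finite order of contact with every line through $\Phi(z)$, for every $z$. By~\eqref{e:growth}, the restriction of $f-f(\Phi(z))$ to such a line vanishes to finite order at $\Phi(z)$. This is (B).

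We lift $f$ to an even function on $G$, and let $V_0$ be the even function with $\cI(V_0)=f$. Theorem~\ref{t:main} now follows from Theorem~\ref{t:measurable}.\qed

\end{document}
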